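# The Exact Value of Laplacian Positional Encodings on Heterophilous Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito et al. (2025) state that, on a heterophilous block model with $k$ communities and at least logarithmic degree, the last $k-1$ Laplacian eigenvectors recover the communities and the first ones do not. We replace this dichotomy by an exact formula that holds for every diverging degree and every signal strength. Consider any encoding of fixed width built from a few bands of $o(n)$ eigenvectors, with weights that may be trained on all the labels. Let an arbitrary classifier read it at fixed precision, together with the node features. We prove that the best possible accuracy is the Bayes accuracy for one node, given its feature and a Gaussian observation with signal-to-noise ratio $(\theta^2-1)_+$, where $\theta^2$ is the Kesten–Stigum ratio. Encodings built from the first $o(n)$ eigenvectors add nothing to the features. The proof couples the whole trained encoding to a Gaussian matrix.

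## 1 INTRODUCTION

A graph transformer with global attention learns about the edges through its positional encoding (PE). The standard Laplacian PE (LPE) is a learned projection of the first eigenvectors of the graph Laplacian. Ito et al. (2025) argue that this is a poor choice for heterophilous graphs, in which edges tend to join different classes. Their main theorem says that on a heterophilous stochastic block model (SBM) the last eigenvectors succeed and the first ones fail.

The failure is the harder half to establish. The argument of Ito et al. inspects one basis of the $(n-k)$-dimensional degenerate eigenspace of the expected Laplacian. That does not describe the observed eigenvectors, which are selected by the noise. Showing that they are uncorrelated with the labels would not suffice either, because a network is nonlinear. On a bipartite graph, for example, flipping the sign of an eigenvector on one side gives another eigenvector. The entrywise product of the two reveals the sides wherever it is nonzero. A network can also compare different nodes, and its projection is trained on labels.

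We allow for all of these effects. Our contributions are as follows.

- **Impossibility for Every Classifier.** No trained projection of the first $o(n)$ eigenvectors improves on the node features, whatever function is applied to it at fixed precision.
- **Exact Optimal Accuracy.** For narrow bands anywhere in the spectrum, we prove matching upper and lower bounds. The encoding is useless up to the Kesten–Stigum threshold and has an explicit value above it.
- **Weaker Assumptions on the Graph.** The degree may diverge arbitrarily slowly, the two edge probabilities may be arbitrarily close, and the Laplacian is not regularized.
- **The Law of the Encoding.** We identify the joint law of all $n$ rows, up to a linear map of bounded size and a vanishing error.

## 2 BACKGROUND

We first specify the task and then the encodings. For a matrix $X$ with rows $X_1,\dots,X_n$, write
$$|X|^2=\frac1n\sum_i\|X_i\|^2,\qquad \rho(X)^2=\frac1n\sum_i\min(1,\|X_i\|^2).$$
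The metric $\rho(X-X')$ is small when most rows are close. We write $\|\cdot\|$ for Euclidean and operator norms, and w.h.p. for "with probability tending to one".

### 2.1 Node Classification

The labels $y\in[k]^n$ are uniform among assignments whose communities $V_1,\dots,V_k$ have size $n/k$. Node $i$ has a feature drawn from a fixed law $Q_{y_i}$ on a finite set. Given the labels, the features are independent of each other and of the graph. A feature may reveal the label with some probability, which models a training set.

An encoding $P\in\mathbb R^{n\times r}$ is read at precision $\tau>0$ by stochastic rounding:
$$[P]_\tau=\tau\lfloor P/\tau+\mathcal U\rfloor,$$
where $\mathcal U$ has fresh independent entries, uniform on $[0,1]$. A *classifier* is any function of $[P]_\tau$ and all the features, with values in $[k]^n$. It may know the model parameters, but it does not see the edges. Its *accuracy* is the fraction of correct labels, maximized over permutations of the class names.

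### 2.2 Laplacian PEs

Let $A$ be the adjacency matrix, $D=\operatorname{diag}(d_i)$ the degree matrix, and $L=I-D^{-1/2}AD^{-1/2}$, with $0^{-1/2}=0$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $L$ in increasing order of eigenvalue.

**Definition 2.1.** Fix constants $r,b,R$ and a sequence $m=o(n)$. An encoding $P\in\mathbb R^{n\times r}$ is *band-limited* if $|P|\le R$ and its columns lie in $\operatorname{span}\{u_i:i\in\mathcal I\}$, where $\mathcal I$ is a union of at most $b$ intervals of at most $m$ indices. Both $\mathcal I$ and the coefficients may depend arbitrarily on the graph, the features and all the labels.

After normalization, this covers the LPE $[u_1,\dots,u_m]W$ with any learned $W$. It also covers LPE-FLK and the large-graph version of the learnable encoding LLPE of Ito et al., which use the first and last $m$ eigenvectors.

## 3 ANALYSIS OF LPEs

In this section we set up the model, recall the earlier theorem, and state our main result.

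### 3.1 Community Detection on SBMs

In $G(n,k,p,q)$, distinct nodes are joined independently, with probability $p$ inside a community and $q$ otherwise. Put
$$d=\frac nk\big(p+(k-1)q\big),\qquad v=\frac nk\big(p(1-p)+(k-1)q(1-q)\big),\qquad \theta_n=\frac{n(q-p)}{k\sqrt v}.$$
Throughout, $k\ge2$ and $\epsilon_0>0$ are fixed, and
$$0\le p\le q\le1-\epsilon_0,\qquad d\to\infty,\qquad\theta_n\to\theta\in[0,\infty].$$
We call the model *nearly bipartite* if $k=2$ and $\liminf p/q=0$. This forces $\theta=\infty$.

Let $\alpha=\sqrt{1-\theta^{-2}}$ if $\theta>1$, and $\alpha=0$ otherwise. Choose $e_1,\dots,e_k\in\mathbb R^{k-1}$ with $e_a^\top e_{a'}=k\mathbf 1_{a=a'}-1$. Let $Y$ have rows $e_{y_i}$, so that $Y^\top Y=nI$.

Define $\operatorname{Acc}(\alpha)$ as the Bayes accuracy for guessing a uniform $a\in[k]$ from a feature with law $Q_a$ and the observation
$$\alpha e_a+\sqrt{1-\alpha^2}\,z,\qquad z\sim N(0,I_{k-1}).$$
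Thus $\operatorname{Acc}(0)$ is the accuracy of the features alone.

### 3.2 Optimal Accuracy on Multiclass SBMs

For comparison, we first recall the statement that we strengthen.

**Theorem 3.1** (Ito et al., 2025, Theorem 3.2). *Suppose that $q\gg p$ and all degrees exceed a large multiple of $\ln n$. W.h.p., the last $k-1$ eigenvectors of $L$ identify the communities, after a rotation, with $O(k^{3/2})$ errors, while the first $k$ nontrivial eigenvectors fail to identify them.*

Our theorem determines how much each part of the spectrum is worth.

**Theorem 3.2.** *Under the assumptions of Section 3.1, the following hold for every $\epsilon>0$.*

*(a) For every band-limited encoding, every fixed $\tau>0$ and every classifier, the accuracy is at most $\operatorname{Acc}(\alpha)+\epsilon$ w.h.p.*

*(b) The bound improves to $\operatorname{Acc}(0)+\epsilon$ in either of these cases:*

- *$\mathcal I\subseteq[1,n/3]$. This includes every LPE built from the **first $o(n)$ eigenvectors**.*
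- *$\mathcal I$ omits the last $k-1$ indices, $d\ge(1+\epsilon_0)\ln n$, and the model is not nearly bipartite.*

*(c) The bound in (a) is attained. For some $m=o(n)$ and small enough $\tau$, an encoding built from the last $m$ eigenvectors admits a classifier with accuracy at least $\operatorname{Acc}(\alpha)-\epsilon$ w.h.p. If $d\ge(1+\epsilon_0)\ln n$, the **last $k-1$ eigenvectors** suffice. In the absence of features, their weights can then be computed without labels.*

We prove Theorem 3.2 in Appendix B.4. Without features, the Bayes rule picks the nearest $e_a$. Since $(e_a^\top z)_a$ has the law of $\sqrt k\,(g_a-\bar g)_a$ for independent standard normals $g_a$, the optimal accuracy is
$$\mathbb E\Big[\Phi\big(g+\sqrt{k(\theta^2-1)_+}\big)^{k-1}\Big],$$
where $g\sim N(0,1)$ has distribution function $\Phi$. This exceeds $1/k$ exactly when $\theta>1$. The first eigenvectors stay at $1/k$ for every $\theta$.

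The regime of Theorem 3.1 has $\theta=\infty$. There the error count of the last eigenvectors is already known to be zero for fixed $k$ (Su et al., 2020), and we claim no improvement of that count. Part (b) is our contribution in that regime.

## 4 THE LAW OF LEARNED ENCODINGS

The upper bounds follow from a description of the entire matrix $P$.

**Theorem 4.1.** *Let $P$ be band-limited, with $\mathcal I\subseteq[1,n/3]$ if the model is nearly bipartite. On an extension of the probability space there are matrices $Z\in\mathbb R^{n\times(k-1)}$ and $Z'\in\mathbb R^{n\times br}$ of independent standard normals, jointly independent of the labels and features, and a random matrix $\Theta$ of bounded norm, such that*
$$\rho\big(P-[\mathbf 1,\,S,\,Z']\,\Theta\big)\to0\ \text{ in probability},\qquad S=\alpha Y+\sqrt{1-\alpha^2}\,Z.$$
*In both cases of Theorem 3.2(b), the block $S$ can be omitted.*

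We prove Theorem 4.1 in Appendix B.3. The matrix $\Theta$ may depend on the labels, but it has boundedly many entries and so cannot store them at fixed precision.

The proof has three steps. First, eigenvectors outside the bulk consist of a constant, the signal, and a part supported on few nodes. Second, for a Gaussian matrix with the same variances, all approximate eigenvectors satisfy a Gaussian bound for any given Lipschitz test, except with exponentially small probability. Third, a multiplicative Lindeberg argument transfers this bound to the graph. The exponential probability pays for a union bound over the positions of large entries, so no delocalization estimate is needed in the bulk.

## 5 RELATED WORK

The informative eigenvectors are well understood when $\theta_n\to\infty$. Su et al. (2020) prove exact recovery by the normalized Laplacian, including heterophilous models. Abbe et al. (2020) and Deng et al. (2021) reach the exact recovery threshold for two communities. Zhang (2024) finds the error exponent for a trimmed adjacency matrix. These results do not describe the other eigenvectors.

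For finite $\theta$, Nadakuditi and Newman (2012) predicted the threshold and the two-community accuracy of spectral clustering. The overlap $\alpha$ is that of spiked Wigner matrices (Benaych-Georges and Nadakuditi, 2011). Lebeau et al. (2024) obtain Gaussian outlier eigenvectors from rotational invariance of the noise, an idea that we also use. These constants are therefore not new. We show that they are optimal over all band-limited encodings and all classifiers on the sparse graph.

For Erdős–Rényi graphs of degree at least $n^{c}$, finitely many projections of bulk or edge eigenvectors are jointly normal (Bourgade et al., 2017; He et al., 2025). Closest to Theorem 4.1 is the work of Backhausz and Szegedy (2019), extended by Dembo and McKenzie (2026). They show that approximate eigenvectors of random regular graphs have Gaussian local statistics, with a variance that may vanish, as it may here. Local statistics do not constrain a classifier that reads all rows. For that we need a coupling of the whole matrix, conditionally on the labels.

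Our tools include Lindeberg replacement (Chatterjee, 2006), comparison of sparse graphs with Gaussian models (Dembo et al., 2017), and linearization (Haagerup and Thorbjørnsen, 2005). The degree-dependent use of the Ihara–Bass formula follows Alt et al. (2021). Bounding a quadratic form by orienting edges follows Hayes (2006).

## 6 CONCLUSION

We determined the optimal accuracy of band-limited Laplacian encodings on heterophilous SBMs at every diverging degree. The first eigenvectors give no advantage to any classifier, and the last ones are worth one Gaussian observation per node. Our results keep $k$, the width and the precision fixed, and they give no rate of convergence. They do not cover filters spread over a positive fraction of the spectrum, or classifiers that also pass messages along edges.

# Supplementary Material

## A PROOFS FOR THE LAPLACIAN SPECTRUM

### A.1 Background, Definitions, and Lemmas on Random Matrices

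Until Appendix B.4 we condition on the labels and features, and all estimates are uniform in them. Constants $C,c>0$ may depend on the fixed parameters. We write $\langle x,x'\rangle=x^\top x'/n$, and $X\approx X'$ when $|X-X'|\to0$ in probability.

The orthogonal projection onto a subspace $E$ is $\Pi_E$. The projection onto the coordinates in a set $T$ is $1_T$. Let $\mathcal B$ be the space of vectors that are constant on each community.

Put $H=(A-\mathbb EA)/\sqrt v$ and $\kappa=d/\sqrt v$. Then $v\asymp d$ and $\theta_n\le\kappa\asymp\sqrt d$, and
$$A/\sqrt v=H+\kappa\Pi_{\mathbf 1}-\theta_n\Pi_Y-(p/\sqrt v)I.\tag{1}$$
We work with $N=\kappa(I-L)$, which has norm at most $\kappa$. Its top eigenvectors are the first eigenvectors of $L$.

Let $\sigma_{ij}=p(1-p)/v$ if $y_i=y_j$, and $\sigma_{ij}=q(1-q)/v$ otherwise. The matrix $\sigma$ has entries at most $C/n$ and row sums one. On mean-zero vectors of $\mathcal B$ it acts as multiplication by
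$$\mu_n=\frac{p(1-p)-q(1-q)}{p(1-p)+(k-1)q(1-q)}.$$
It suffices to argue along subsequences, so assume $\mu_n\to\mu$. Since $q\le1-\epsilon_0$, we have $\mu\in[-1,1)$, and $\mu=-1$ occurs only in the nearly bipartite case. Since $|\mu_n|\le\theta_n/\sqrt v$, we have $\mu=0$ whenever $\theta<\infty$.

Let $G$ be symmetric, with independent entries $G_{ij}\sim N(0,(1+\mathbf 1_{i=j})\sigma_{ij})$ for $i\le j$. Its law is invariant under conjugation by rotations within the communities.

We use three published results.

**Theorem A.1** (Benaych-Georges et al., 2020, Theorem 2.5 and Lemma 4.1). *Let $H$ be real symmetric with independent centered entries on and above the diagonal. Suppose $\sum_j\mathbb EH_{ij}^2\le1$, $\mathbb EH_{ij}^2\le C_0/n$ and $|H_{ij}|\le1/h$, where $C_0\ge1$ and $2\le h\le n^{1/13}C_0^{-1/12}$. Then its nonbacktracking matrix has spectral radius below $1+\epsilon$ with probability at least $1-Cn^{3-ch\ln(1+\epsilon)}$. A number $t>\max|H_{ij}|$ is an eigenvalue of that matrix exactly when the following matrix is singular:*
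$$\operatorname{diag}\Big(1+\sum_l\frac{H_{il}^2}{t^2-H_{il}^2}\Big)-\Big(\frac{tH_{ij}}{t^2-H_{ij}^2}\Big)_{ij}.\tag{2}$$

**Theorem A.2** (Bandeira et al., 2023, Theorem 2.1). *Let $M=M_0+\sum g_\nu M_\nu$ have self-adjoint coefficients of size $n'$ and independent standard normals $g_\nu$. Let $M_{\rm free}=M_0\otimes1+\sum M_\nu\otimes s_\nu$, with $(s_\nu)$ a free semicircular family. Put $a^2=\|\sum M_\nu^2\|$, and let $w^2$ be the norm of the covariance matrix of the entries of $M$. With probability at least $1-e^{-t^2}$, every eigenvalue of $M$ is within $C(\sqrt{aw}\,(\ln n')^{3/4}+wt)$ of the spectrum of $M_{\rm free}$.*

**Theorem A.3** (Meckes, 2019, Theorem 5.17). *Give $\prod_aSO(n_a)$ its Haar measure and the Frobenius metric. A $\gamma$-Lipschitz function exceeds its mean by $t$ with probability at most $\exp(-(\min_an_a-2)t^2/(24\gamma^2))$.*

Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$.

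**Lemma A.4.** *For fixed $j$ and deterministic $u,u'\in\mathcal B$ with bounded entries,*
$$\mathbb E(H^ju)_i^4\le C_j,\qquad\langle u,H^ju'\rangle-\langle u,u'\rangle\int t^j\,\mathrm{sc}(dt)\to0\ \text{ in probability}.$$
*The empirical spectral distributions of $H$ and $G$ converge in probability to $\mathrm{sc}$.*

*Proof.* Expand in walks, and use $\mathbb E|H_{il}|^h\le\sigma_{il}v^{1-h/2}$ for $h\ge2$. Only terms in which each edge occurs at least twice contribute. Four walks from $i$ with $e$ distinct edges have at most $e$ other vertices and weight $O(n^{-e})$. This gives the first bound.

In the mean of the bilinear form, the terms that survive in the limit are trees with each edge traversed exactly twice. These walks are closed, and their shapes are counted by the Catalan numbers. Each shape has total weight $1+o(1)$ from any starting vertex, because $\sigma$ is stochastic. In the variance, the two walks must share an edge, which gives $O(1/n)$. The same count applies to normalized traces of powers of $H$ and $G$. ∎

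### A.2 Eigenvectors Outside the Bulk

Call a node *good* if $|d_i-d|\le d^{0.9}$ and $\sum_jH_{ij}^2\le1+d^{-0.1}$, and *bad* otherwise. Let $\Gamma$ project onto the good coordinates. Let $\Delta$ be diagonal, with entries $\sqrt{d/d_i}$ at good nodes and zero at bad ones, so that $\|\Delta-\Gamma\|\to0$. Put
$$H'=\Gamma H\Gamma,\qquad N'=\Gamma N\Gamma=\Delta A\Delta/\sqrt v.$$
Let $J=\lceil d^{0.7}\rceil$, and let $T_0$ be the set of nodes within distance $J$ of a bad node.

**Lemma A.5.** *W.h.p., $\#T_0\le ne^{-d^{0.7}}$, $\sum_{i\ \rm bad}(d_i+d)^2=o(n)$ and $\|H'\|\le2+o(1)$. The empirical spectral distribution of $N$ converges in probability to $\mathrm{sc}$.*

*Proof.* By Bernstein's inequality, a node is bad with probability at most $Ce^{-cd^{0.8}}$. Cauchy–Schwarz then gives $\mathbb E\sum_{i\ \rm bad}(d_i+d)^2\le Cnd^2e^{-cd^{0.8}}$. A shortest path to the bad set has only good interior nodes, so $\#T_0\le(3d)^J\sum_{i\ \rm bad}(d_i+1)$. Since $J\ln(3d)=o(d^{0.8})$, Markov's inequality gives the first two claims.

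Fix $t>1$ and apply Theorem A.1 with $h=\min(\sqrt v,n^{1/14})$. W.h.p. the matrix (2) is nonsingular for all parameters at least $t$. It tends to $I$ at infinity, so it is positive definite at $t$. On the good coordinates it differs from $\operatorname{diag}(1+t^{-2}\sum_lH_{il}^2)-H'/t$ by a matrix with absolute row sums $o(1)$. Hence $H'\preceq t+1/t+o(1)$. Apply this also to $-H$, and let $t\downarrow1$.

Finally, by (1), $N-H$ is the sum of a matrix of rank $o(n)$ and a matrix of norm $o(1)$. ∎

For $1<\theta<\infty$, define
$$\lambda_*=-\theta-1/\theta,\qquad\Xi=\alpha\theta\,(H'-\lambda_*)^{-1}\Gamma Y.$$
For $\theta=\infty$, put $\Xi=Y$. For $\theta\le1$, terms involving $\Xi$ are omitted.

**Lemma A.6.** *If $\theta>1$, then for every random set $T$ of size $o(n)$,*
$$\Pi_{\mathcal B}\Xi\approx\alpha Y,\qquad\Xi^\top\Xi/n\to I,\qquad1_T\Xi\approx0.\tag{3}$$
*For every $\theta$, if $\epsilon_n\to0$ slowly enough, then w.h.p. the only eigenvalues of $N'$ outside $[-2-\epsilon_n,2+\epsilon_n]$ are:*

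- *one positive eigenvalue, with eigenvector $\approx\mathbf 1$;*
- *if $\theta>1$, exactly $k-1$ eigenvalues below $-2-c$, whose joint eigenspace has a basis $V\approx\Xi$ with $V^\top V=nI$.*

*Proof.* The statement (3) is trivial for $\theta=\infty$, so let $1<\theta<\infty$. We first show by induction that $H'^j\Gamma Y\approx H^jY$ for fixed $j$. For a column $w$ of $H^{j-1}Y$,
$$Hw-H'w=(I-\Gamma)Hw+\Gamma H(I-\Gamma)w.$$
The first term is $\approx0$ by the fourth moment bound. Since $\sum_l|H_{il}|\le(d_i+d)/\sqrt v$, Cauchy–Schwarz gives
$$|\Gamma H(I-\Gamma)w|^2\le\frac Cn\sum_{l\ \rm bad}(d_l+d)w_l^2.$$
This tends to zero by Lemmas A.4 and A.5, which completes the induction.

Now approximate $1/(t-\lambda_*)$ uniformly by polynomials on a neighborhood of $[-2,2]$. Lemma A.4 gives (3), because
$$\int\frac{\mathrm{sc}(dt)}{t-\lambda_*}=\frac1\theta,\qquad\int\frac{\mathrm{sc}(dt)}{(t-\lambda_*)^2}=\frac1{\theta^2-1}.$$

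By (1) and interlacing, $N'$ has at most one eigenvalue above $2+o(1)$ and at most $k-1$ below $-2-o(1)$. Also $N'/\kappa=\Pi_{\mathbf 1}-(\theta_n/\kappa)\Pi_Y+o(1)$ in norm, which identifies the top eigenvector.

For $\theta>1$, subtract multiples of $\Gamma\mathbf 1$ from the columns of $\Gamma\Xi$ to obtain $\tilde\Xi\approx\Xi$ with zero column sums. Let $\hat\Xi\approx\Xi$ be supported on good nodes and satisfy $\Delta\hat\Xi=\tilde\Xi$. By (1),
$$N'\hat\Xi\approx\Delta(H'-\theta_n\Pi_Y)\tilde\Xi.$$
If $\theta<\infty$, then $H'\Xi=\lambda_*\Xi+\alpha\theta\Gamma Y$ and (3) give $N'\hat\Xi\approx\lambda_*\hat\Xi$. If $\theta=\infty$, we get $N'\hat\Xi/\theta_n\approx-\hat\Xi$. These $k-1$ asymptotically orthonormal approximate eigenvectors account for all the negative outliers.

For $\theta\le1$, replacing $\theta_n$ in (1) by a fixed $\theta'>1$ can only decrease $N'$. The same argument then gives $\lambda_{\min}(N')\ge-\theta'-1/\theta'-o(1)$. Let $\theta'\downarrow1$. ∎

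Take $\epsilon_n\ge d^{-0.1}$ tending to zero slowly enough. Let $\mathcal V_+$ and $\mathcal V_-$ be the spectral subspaces of $N$ above $2+2\epsilon_n$ and below $-2-2\epsilon_n$. By Lemma A.5, both have dimension $o(n)$ w.h.p.

**Lemma A.7.** *The following hold w.h.p.*

*(i) Uniformly over $|x|\le1$, each $x\in\mathcal V_+$ satisfies $\rho(x-\beta\mathbf 1)=o(1)$ and each $x\in\mathcal V_-$ satisfies $\rho(x-\Xi\beta)=o(1)$, for some $\beta$ of norm at most $2$.*

*(ii) If $\theta>1$, then $\Pi_{\mathcal V_-}\Xi\approx\Xi$.*

*(iii) If $d\ge(1+\epsilon_0)\ln n$, then $\dim\mathcal V_-\le k-1$.*

*Proof.* (i) For $x\in\mathcal V_-$, write $x=(\kappa-N)^Jw$ with $w\in\mathcal V_-$, so that $|w|\le(\kappa+2+2\epsilon_n)^{-J}$. Outside $T_0$, the vector $x$ equals $(\kappa-N')^Jw$. On the orthogonal complement of $V$ we have $0\preceq\kappa-N'\preceq\kappa+2+\epsilon_n$. Therefore
$$x=V\beta+z+\zeta,\qquad z=1_{T_0}z,\qquad|\zeta|\le e^{-cJ\epsilon_n/\kappa}\le e^{-cd^{0.1}},\tag{4}$$
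with $\beta$ linear in $x$. Restricting to $T_0^c$ and using (3) gives $\|\beta\|\le2$. For $\mathcal V_+$, use $\kappa+N$ in the same way.

(ii) By (1), $\|N'1_{T_0}\|\le3+C\kappa\sqrt{\#T_0/n}\le4$. Let $N'x=\lambda x$ with $\lambda<-2-c$ and $|x|=1$. Put $x'=1_{T_0^c}x\approx x$. Then $Nx'=N'x'$, so
$$|(N-\lambda)x'|\le(|\lambda|+4)\,|1_{T_0}x|=o(|\lambda|).$$
Hence $x'$ is within $o(1)$ of $\mathcal V_-$.

(iii) If $d>\ln^2n$, then w.h.p. no node is bad and $N=N'$. Otherwise $\kappa/\sqrt d\to1$. Fix $\eta\in(0,1)$. Three facts hold w.h.p.

1. All degrees are at least $cd$, by the Chernoff bound.
2. Every node has fewer than $h=\lceil\sqrt d\rceil$ neighbors with $|d_i-d|>d^{0.9}$. Indeed, after discarding the edges within a given set of $h+1$ nodes, their degrees are independent and have changed by at most $h$. The failure probability is thus at most $n(Cde^{-cd^{0.8}})^h=o(1)$.
3. Every set of $t\le ne^{-d^{0.7}}$ nodes spans at most $(1+\eta)t$ edges. Here the union bound gives $\sum_t(Cd^{1+\eta}(t/n)^\eta)^t=o(1)$.

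The first two facts give $\sum_{i\sim j}d/d_i\le(1+o(1))d_j$ for every $j$. By the third and the fractional form of Hall's theorem, the edges inside $T_0$ have weights $w_{ij}\ge0$ with $w_{ij}+w_{ji}=1$ and $\sum_jw_{ij}\le1+\eta$. For $z$ supported on $T_0$, put $f=D^{-1/2}z$. Then
$$|f^\top Af|\le\sum_{i,j}w_{ij}\Big(\frac{d_i}{\sqrt d}f_i^2+\frac{\sqrt d}{d_i}f_j^2\Big)\le\frac{2+\eta+o(1)}{\sqrt d}\,\|z\|^2.$$
Since $\eta$ is arbitrary, $|\langle z,Nz\rangle|\le(2+\epsilon_n)|z|^2$ for slowly decreasing $\epsilon_n$. If $\dim\mathcal V_-\ge k$, some $x\in\mathcal V_-$ with $|x|=1$ has $\beta=0$ in (4). Then $\langle x,Nx\rangle\ge-2-\epsilon_n-o(\epsilon_n)$, a contradiction. ∎

## B PROOFS FOR LEARNED ENCODINGS

### B.1 Approximate Eigenvectors of the Gaussian Model

Let $\mathcal L=[-2,2]$, except that $\mathcal L=[1/4,2]$ when $\mu=-1$. The value $\lambda_*$ is used only when $1<\theta<\infty$. Put $F_a=k\,1_{V_a}-I$.

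The first lemma controls approximate eigenvectors on small subspaces, and shows that their covariances are the same in every community.

**Lemma B.1.** *For every $\epsilon>0$ there are $\delta,c>0$ with the following property. For large $n$ and any fixed $E$ with $\dim E\le\delta n$, with probability at least $1-e^{-cn}$, all $\lambda,\lambda'\in\mathcal L\cup\{\lambda_*\}$ and all $x,x'$ with*
$$|x|,|x'|\le1,\qquad|\Pi_{E^\perp}(G-\lambda)x|\le\delta,\qquad|\Pi_{E^\perp}(G-\lambda')x'|\le\delta$$
*satisfy:*

*(i) $|\Pi_Ex|^2\le\epsilon$ if $\lambda\in\mathcal L$, and $|\Pi_Ex|^2\le\alpha^2|x|^2+\epsilon$ if $\lambda=\lambda_*$;*

*(ii) $|\langle x,x'\rangle|\le\epsilon$ if $\lambda=\lambda_*$ and $\lambda'\in\mathcal L$;*

*(iii) $|\langle\Pi_{E^\perp}x,F_a\Pi_{E^\perp}x'\rangle|\le\epsilon$ for every $a$.*

*Proof.* **The free model.** Write $G=\sum g_\nu M_\nu$. Realize $s_\nu=\ell_\nu+\ell_\nu^*$ by creation operators on the full Fock space, so that $\ell_\nu^*\ell_{\nu'}=\mathbf 1_{\nu=\nu'}$. Identify a matrix $M$ with $M\otimes1$, and set $\ell=(1+\sigma_{11})^{-1/2}\sum M_\nu\otimes\ell_\nu$. Then
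$$\ell^*M\ell=\frac{\mathbb E[GMG]}{1+\sigma_{11}},\qquad\mathbb E[GMG]_{ij}=\mathbf 1_{i=j}\sum_l\sigma_{il}M_{ll}+\sigma_{ij}M_{ji}.$$
In particular, $\ell^*\ell=1$.

We first prove (i)–(iii) for $G_{\rm free}$. It suffices to treat sequences with $n\to\infty$ and $\delta\to0$. Write $\sim$ when a difference tends to zero in norm. The formula above gives
$$G_{\rm free}\sim\ell+\ell^*,\qquad\Pi_E\ell\sim0,\qquad\ell^*F_a\ell\sim\mu F_a.$$
The residual $w=(G_{\rm free}-\lambda)x$ satisfies $w\sim\Pi_Ew$. Hence $\ell^*w\sim0$, that is,
$$(\ell^{*2}-\lambda\ell^*+1)x\sim0.\tag{5}$$
Let $R_h=1-\ell^h\ell^{*h}$, an orthogonal projection.

Suppose $\lambda=2\cos\varphi\in\mathcal L$. The polynomial $t^{2j}-2\cos(j\varphi)t^j+1$ is divisible by $t^2-\lambda t+1$, with quotient bounded uniformly in $\varphi$. So for each fixed $j$,
$$x\sim2\cos(j\varphi)\,\ell^{*j}x-\ell^{*2j}x.$$
The numbers $\|R_h\ell^{*j}x\|^2=\|\ell^{*j}x\|^2-\|\ell^{*(j+h)}x\|^2$ have sum at most $h$ over $j\ge0$. Apply $R_h$ to the display and average over $1\le j\le j_0$. This gives $\|R_hx\|\le3\sqrt{h/j_0}+o(1)$. Since $j_0$ is arbitrary,
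$$x\sim\ell^h\ell^{*h}x\quad\text{for every fixed }h.\tag{6}$$
In particular, $\Pi_Ex\sim0$.

Suppose instead that $\lambda=\lambda_*=t+1/t$, where $t=-1/\theta$. The operator $\ell^*-1/t$ has a bounded inverse, so (5) gives $\ell^*x\sim tx$. Then $w\sim\ell x-x/t$, and $R_1x\sim x-t\ell x\sim-tw$. It follows that $\Pi_Ex\sim\Pi_ER_1x\sim R_1x$. The squared norm of this vector is $(1-t^2)\|x\|^2+o(1)$, which proves (i).

For (ii), equation (6) gives $|\langle x,x'\rangle|\le\|\ell^{*h}x\|+o(1)\le\theta^{-h}+o(1)$ for every $h$.

For (iii), both cases above give $\Pi_{E^\perp}x\sim\ell\ell^*x$, which settles $\mu=0$. If $\mu\ne0$, then $\theta=\infty$, so $\lambda,\lambda'\in\mathcal L$. By (6),
$$|\langle x,F_ax'\rangle|\le|\mu|^h+o(1),$$
which settles $|\mu|<1$. If $\mu=-1$, then $k=2$ and $F_a^2=1$. Expanding gives $(F_a\ell+\ell F_a)^*(F_a\ell+\ell F_a)\sim0$, so $F_aG_{\rm free}+G_{\rm free}F_a\sim0$. Also $w\sim\Pi_Ew\sim0$, by (6) with $h=2$, and likewise for $x'$. Therefore $(\lambda+\lambda')\langle x,F_ax'\rangle\to0$, and $\lambda+\lambda'\ge1/2$.

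**Return to $G$.** Each conclusion consists of inequalities $\langle z,Bz\rangle\ge-\epsilon$, where $z=(x,x')$ and $B$ is deterministic, symmetric and bounded. Put
$$M=\operatorname{diag}\big(\Pi_{E^\perp}(G-\lambda),\ \Pi_{E^\perp}(G-\lambda')\big).$$
We have shown that, for some $\delta_1>0$, every unit $z$ with $\|M_{\rm free}z\|\le\delta_1$ satisfies this inequality. Hence, with $t^2=\|B\|/\delta_1^2$,
$$B+2\epsilon+t^2M_{\rm free}^*M_{\rm free}\succeq\epsilon.$$
By the Schur complement formula, the free version of
$$\begin{pmatrix}B+2\epsilon+u&tM^\top\\ tM&-I\end{pmatrix}$$
has a uniformly bounded inverse for $0\le u\le\|B\|$.

Apply Theorem A.2 on a fine finite grid of $u$; its parameters are $a=O(1)$ and $w=O(n^{-1/2})$. With probability $1-e^{-cn}$, the random matrix is invertible for all such $u$. Thus $B+2\epsilon+t^2M^\top M\succ0$. Take a union bound over a fine finite grid of $(\lambda,\lambda')$, choose $\delta$ with $t^2\delta^2\ll\epsilon$, and rescale $\epsilon$. ∎

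Fix $s$ and $R_0$. We consider matrices $X=[X^{(1)},X^{(2)}]$, where $X^{(2)}$ has $s$ columns. The block $X^{(1)}$ has $k-1$ columns if $1<\theta<\infty$ and is absent otherwise.

**Definition B.2.** The matrix $X$ is a *$(\delta,E)$-solution* for a symmetric matrix $M$ if $|X|\le R_0$,
$$|\Pi_{\mathcal B}X^{(1)}-\alpha Y|+\|X^{(1)\top}X^{(1)}/n-I\|\le\delta,\qquad\text{and}\qquad\rho(MX-X\Lambda-B)\le\delta$$
for some $B$ and $\Lambda$ as follows. The matrix $B$ has columns in $E$ and $|B|\le R_0$. The matrix $\Lambda$ is diagonal, with entries $\lambda_*$ for the first block and entries in $\mathcal L$ for the second.

Let $\gamma_\Sigma$ be the law of $[S,Z'\Sigma^{1/2}]$, where $Z'$ has $s$ columns and $S$ is present only when $X^{(1)}$ is. For a function $f$ that is 1-Lipschitz with respect to $\rho$, put
$$\Sigma_X=X^{(2)\top}X^{(2)}/n,\qquad g_f(X)=f(X)-\int f\,d\gamma_{\Sigma_X}.$$
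The matrix square root is $\frac12$-Hölder, so $|g_f(X)-g_f(X')|\le C|X-X'|^{1/2}$ on the ball of radius $R_0$.

**Proposition B.3.** *For every $\epsilon>0$ there are $\delta,c>0$ such that, for large $n$, any fixed $f$ and any fixed $E$ with $\dim E\le\delta n$,*
$$\mathbb P\big(G\text{ has a }(\delta,E)\text{-solution with }g_f(X)>\epsilon\big)\le e^{-cn}.$$

*Proof.* First assume that $E$ contains $\mathcal B$ and is invariant under every $1_{V_a}$. Consider *strong* solutions, for which the condition involving $\rho$ is replaced by $|\Pi_{E^\perp}(GX-X\Lambda)|\le\delta$.

Let $O$ be an independent Haar rotation in $\prod_aSO(\mathbb R^{V_a}\cap E^\perp)$, acting as the identity on $E$. Then $OGO^\top$ has the law of $G$. Its strong solutions are exactly the matrices $OX$, where $X$ is a strong solution for $G$.

**One solution.** Fix $\epsilon_1>0$, and write $X_a^\perp=1_{V_a}\Pi_{E^\perp}X$. For small $\delta$, Lemma B.1 shows that, with probability $1-e^{-cn}$, every strong solution satisfies
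$$|\Pi_EX-[\alpha Y,0]|\le\epsilon_1,\qquad\Big\|\frac knX_a^{\perp\top}X_a^\perp-\operatorname{diag}\big((1-\alpha^2)I,\Sigma_X\big)\Big\|\le\epsilon_1.$$
For the first block we used Pythagoras: its projection on $\mathcal B\subseteq E$ already accounts for the norm permitted by Lemma B.1(i).

Fix such an $X$. The matrices $OX_a^\perp$ are independent, with the laws of
$$Z_a(Z_a^\top Z_a)^{-1/2}(X_a^{\perp\top}X_a^\perp)^{1/2}.$$
Here $Z_a$ is a standard Gaussian matrix on $V_a$, projected on $E^\perp$. W.h.p. this projection changes it by $O(\sqrt\delta)$ in $|\cdot|$, and $\frac knZ_a^\top Z_a=I+O(\delta)$. So $OX$ can be coupled to $\gamma_{\Sigma_X}$ at expected $\rho$-distance at most $C(\sqrt{\epsilon_1}+\sqrt\delta)+o(1)$. We make this less than $\epsilon/4$.

Since $\Sigma_{OX}=\Sigma_X$ and $O\mapsto f(OX)$ is $R_0$-Lipschitz, Theorem A.3 gives
$$\mathbb P_O\big(g_f(OX)>\epsilon/2\big)\le e^{-c_1\epsilon^2n},\tag{7}$$
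where $c_1$ does not depend on $\delta$.

**All solutions.** Round the entries of $\Lambda$ to a grid of mesh $\delta$. With probability $1-e^{-cn}$, at most $2\sqrt\delta\,n$ eigenvalues of $G$ lie within $\sqrt\delta$ of each grid point $\lambda$. This follows from Lemma A.4 and Gaussian concentration of $\operatorname{tr}\varphi(G)$ for Lipschitz $\varphi$.

On this event $\Pi_{E^\perp}(G-\lambda)$ has at most $3\sqrt\delta\,n$ singular values below $\sqrt\delta$. Each column of a strong solution therefore lies within $C\sqrt\delta$ of one of boundedly many subspaces of that dimension. For fixed $\epsilon_2$ and small $\delta$, the strong solutions have an internal $\epsilon_2$-net of size at most $C_\delta(C/\epsilon_2)^{C\sqrt\delta n}$.

Choose $\epsilon_2$ so that $g_f$ changes by at most $\epsilon/2$ at that distance. Then choose $\delta$ so that the net has at most $e^{c_1\epsilon^2n/2}$ points. A union bound in (7) proves the claim for strong solutions, with constants $\delta_0,c_0$.

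**General solutions.** If the residual has $\rho\le\delta$, it has $|\cdot|\le\delta$ after removing a set $T$ of at most $\delta^2n$ rows. Enlarge $E$ by $\mathcal B$ and $\mathbb R^T$, and close it under the projections $1_{V_a}$. The new space has dimension at most $k(\delta+\delta^2)n+k$, and $X$ is a strong solution for it. For small $\delta$, this dimension is below $\delta_0n$ and there are at most $e^{c_0n/2}$ choices of $T$. ∎

### B.2 Transfer to the Sparse Graph

Put $K=d^{0.05}$.

**Lemma B.4.** *Fix $\delta>0$ and let $\delta_n\to0$. Let $\mathcal F$ be a deterministic set of pairs $(X,B)$ of matrices with a fixed number of columns, such that $\max|X_{ij}|\le K$ and $|B|\le C$. Uniformly in $\mathcal F$,*
$$\mathbb P\Big(\inf_{\mathcal F}\rho(HX-B)\le\delta_n\Big)\le e^{o(n)}\Big[\mathbb P\Big(\inf_{\mathcal F}\rho(GX-B)<\delta\Big)+e^{-n}\Big].$$

*Proof.* Choose a net $\mathcal N\subseteq\mathcal F$ of size $e^{O(n\ln d)}$ that approximates $X$ entrywise and $B$ in $|\cdot|$, both within $1/d$. Except with probability $e^{-n}$, we have $\sum_{ij}|H_{ij}|\le Cn\sqrt d$. Since $\min(1,t^2)\le t$, passing to the net then changes $\rho(HX-B)$ by $o(1)$.

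Let $\psi(z)=1-e^{-\|z\|^2}$, which lies between $\frac12\min(1,\|z\|^2)$ and $\min(1,\|z\|^2)$. Define
$$\Psi(M)=\sum_{(X,B)\in\mathcal N}\exp\Big(K\Big[\frac{n\delta^2}4-\sum_i\psi\big((MX-B)_i\big)\Big]\Big),\qquad\phi=\frac\Psi{1+\Psi}.$$
If some net point has $\rho(MX-B)\le\delta/2$, then $\phi(M)\ge1/2$. If all have $\rho(MX-B)\ge\delta$, then $\phi(M)\le e^{O(n\ln d)-Kn\delta^2/4}\le e^{-n}$. It remains to show that $\mathbb E\phi(H)\le e^{o(n)}\mathbb E\phi(G)$.

The variable $M_{ij}=M_{ji}$ affects at most two rows of $MX$. Thus $|\partial^h\Psi|\le(CK^2)^h\Psi$ for $h\le3$. The map $t\mapsto t/(1+t)$ preserves bounds of this form, so
$$|\partial^h\phi|\le K_1^h\phi,\qquad K_1=Cd^{0.1}.$$
Regard $\phi$ as a function of one off-diagonal entry $\xi$. Then $\phi(\xi)\le e^{K_1|\xi|}\phi(0)$. For both $\xi=H_{ij}$ and $\xi=G_{ij}$, we have $\mathbb E|\xi|^3e^{K_1|\xi|}\le C/(n\sqrt d)$. Taylor's formula gives, in both cases,
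$$\mathbb E\phi(\xi)=\phi(0)+\tfrac12\sigma_{ij}\phi''(0)+O(d^{-0.2}/n)\,\phi(0).$$
Since $\sigma_{ij}K_1^2=o(1)$, replacing $H_{ij}$ by $G_{ij}$ multiplies the expectation by $1+O(d^{-0.2}/n)$. Each diagonal replacement contributes a factor $1+O(K_1^2/n)$. The product of all the factors is $e^{o(n)}$. ∎

### B.3 The Law of Learned Encodings

*Proof of Theorem 4.1.* **Decomposition.** Split each column of $P$ into its components in $\mathcal V_+$ and $\mathcal V_-$ and $b$ remaining components, one for each band. Lemma A.7(i) writes the first two, up to $o(1)$ in $\rho$, as bounded combinations of $\mathbf 1$ and $\Xi$. In either case of Theorem 3.2(b), the component in $\mathcal V_-$ is zero w.h.p., by Lemmas A.5 and A.7(iii).

The semicircle density is positive on $(-2,2)$. So the eigenvalues of $N$ that belong to one band and lie in $[-2-2\epsilon_n,2+2\epsilon_n]$ have diameter $o(1)$, uniformly over bands. Each remaining component $x$ therefore satisfies $Nx\approx\lambda x$ for some $\lambda\in\mathcal L$. When $\mu=-1$, this uses $\mathcal I\subseteq[1,n/3]$ and $\mathrm{sc}([1/4,2])>1/3$.

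Let $X^{(2)}$ collect the $s=br$ vectors $\Delta x$, and note that $\rho(\Delta x-x)\to0$. If $1<\theta<\infty$, put $X^{(1)}=\Xi$. Then $X$ vanishes on bad rows. Outside $T_0$ we have $Nx=\Delta A\Delta x/\sqrt v$. By (1) and the definition of $\Xi$,
$$1_{T_0^c}(HX-X\Lambda-B_0)\approx0\tag{8}$$
for some $B_0$ with columns in $\mathcal B$.

**Removing large rows.** For a deterministic set $T$, let
$$E_T=\mathcal B+\mathbb R^T+H\mathbb R^T.$$
Obtain $H^{(T)}$ from $H$ by independently resampling the rows and columns in $T$. Then $H^{(T)}$ has the law of $H$ and is independent of $E_T$. Also $\dim E_T\le k+2\#T$.

Now take $T=T_0\cup\{i:\|X_i\|>K\}$, which has size $o(n)$, and put $X^\circ=1_{T^c}X$. The matrix
$$B_1=1_{T^c}(HX^\circ-X^\circ\Lambda)$$
is bounded in $|\cdot|$ because $\|H'\|\le3$. By (8), it is within $o(1)$ of its projection on $E_T$. Outside $T$ it equals $H^{(T)}X^\circ-X^\circ\Lambda$.

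Together with (3), this gives a constant $R_0$, a deterministic sequence $\delta_n\to0$ and an event $\mathcal E$ of probability $1-o(1)$ with the following property. On $\mathcal E$, we have $\#T\le\delta_nn$, and $X^\circ$ is a $(\delta_n,E_T)$-solution for $H^{(T)}$ with entries at most $K$.

Fix $\epsilon$ and $f$, and take $\delta$ from Proposition B.3. For each deterministic $T$, condition on $E_T$. Apply Lemma B.4 to all pairs $(X,X\Lambda+B)$ that meet the side conditions of Definition B.2, have $\max|X_{ij}|\le K$, and satisfy $g_f(X)>\epsilon$. Proposition B.3 bounds the Gaussian probability by $e^{-cn}$. There are only $e^{o(n)}$ sets $T$, so
$$\mathbb P\big(\mathcal E,\ g_f(X^\circ)>\epsilon\big)\le e^{-c'n}\quad\text{uniformly in }f.\tag{9}$$

**Coupling.** Partition the bounded range of $\Sigma_{X^\circ}$ into finitely many small cells. Consider a cell with representative $\Sigma$, for which the event $\mathcal E\cap\{\Sigma_{X^\circ}\in\text{cell}\}$ has probability at least $1/n$. The function $f$ has oscillation at most one. So, conditionally on this event, (9) gives
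$$\mathbb Ef(X^\circ)-\int f\,d\gamma_\Sigma\le2\epsilon+ne^{-c'n}$$
for every 1-Lipschitz $f$. By Kantorovich–Rubinstein duality, this conditional law can be coupled with $[S,Z'\Sigma^{1/2}]$ at expected $\rho$-distance at most $2\epsilon+o(1)$.

The remaining events have total probability $o(1)$, and on them we draw $(Z,Z')$ independently. If the first block is absent, we always draw $Z$ independently. The pair $(Z,Z')$ is standard Gaussian on each event, for every value of the labels and features. It is therefore independent of them.

Let $\epsilon\to0$ slowly. Since $\rho(X-X^\circ)\to0$, reassembling the columns of $P$ proves the theorem. When $\theta>1$, the construction also gives
$$\rho(\Xi-S)\to0\ \text{ in probability},\tag{10}$$
where for $\theta=\infty$ we simply have $\Xi=Y=S$. ∎

### B.4 Optimal Accuracy

*Proof of Theorem 3.2.* **Parts (a) and (b).** If $\theta=\infty$, then $\operatorname{Acc}(\alpha)=1$ and (a) is trivial. In all other cases of (a) and (b), Theorem 4.1 applies. Let $\Omega$ consist of the features, $S$, $Z'$ and $\mathcal U$. For (b), omit $S$ and read $\operatorname{Acc}(0)$ for $\operatorname{Acc}(\alpha)$ below.

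Fix $\eta>0$, and replace $\Theta$ by its nearest point $\Theta_0$ in a sufficiently fine finite net. Two numbers at distance $t$ are rounded differently by the same uniform variable with probability at most $\min(1,t/\tau)$. Hence w.h.p. $[P]_\tau$ differs from $\big[[\mathbf 1,S,Z']\Theta_0\big]_\tau$ in at most $\eta n$ entries.

The entries of $[P]_\tau/\tau$ are integers whose absolute values sum to at most $Cn$. Counting the positions and values of the changed entries shows that, w.h.p., $[P]_\tau$ belongs to a list that is determined by $\Omega$ and has size $\exp(C\eta\ln(1/\eta)n)$. Apply the classifier and all $k!$ permutations to this list. For small $\eta$, we obtain at most $e^{\epsilon^2n}$ guesses, each a function of $\Omega$.

Suppose for the moment that the labels are independent and uniform. Then the pairs $(y_i,\Omega_i)$ are independent and identically distributed. By Hoeffding's inequality,
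$$\frac1n\sum_i\max_a\mathbb P(y_i=a\mid\Omega_i)\le\operatorname{Acc}(\alpha)+\epsilon$$
except with probability $e^{-2\epsilon^2n}$. Given such an $\Omega$, each guess is correct on more than $(\operatorname{Acc}(\alpha)+2\epsilon)n$ nodes with probability at most $e^{-2\epsilon^2n}$. So the probability that some guess does this is at most $2e^{-\epsilon^2n}$.

The true law of $(y,\Omega)$ is obtained by conditioning on balanced labels. That event has probability at least $(n+1)^{-k}$, so the bound still tends to zero. This proves (a) and (b), since $\epsilon$ is arbitrary.

**Part (c).** If $\theta\le1$, use the features alone. Otherwise take $P=\Pi_{\mathcal V_-}\Xi$, which w.h.p. is bounded and uses only the last $o(n)$ eigenvectors. On the exceptional event set $P=0$. By Lemma A.7(ii) and (10), $\rho(P-S)\to0$.

Apply the single-node Bayes rule to each row of $[P]_\tau$ and its feature. For $\alpha<1$, the decision boundaries lie in finitely many hyperplanes, which have Gaussian measure zero. For $\alpha=1$, use the nearest $e_a$. In both cases the accuracy tends to $\operatorname{Acc}(\alpha)$ as $n\to\infty$ and then $\tau\to0$.

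If $d\ge(1+\epsilon_0)\ln n$, Lemma A.7(ii) and (iii) show that $\mathcal V_-$ is spanned by $U=[u_{n-k+2},\dots,u_n]$. Thus $\sqrt n\,UO\approx\Xi$ for some orthogonal $O$.

Finally, suppose there are no features, and let $\nu$ be the law of $\alpha e_a+\sqrt{1-\alpha^2}\,z$ for uniform $a$. Choose an orthogonal $\hat O$ that minimizes the bounded-Lipschitz distance between $\nu$ and the empirical law of the rows of $\sqrt n\,U\hat O$. This uses no labels, and by (10) the minimum tends to zero. Every limit point of $O^\top\hat O$ therefore preserves $\nu$. Gaussian convolution is injective, so such a limit point permutes $e_1,\dots,e_k$. Hence $\sqrt n\,U\hat O$ attains the same accuracy, up to renaming the classes. ∎
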